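\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\p}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fh}{\mathfrak h}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Two-step estimation of a bivariate L\'evy copula under leverage}
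\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a homogeneous L\'evy copula from the large jumps of a bivariate increasing process on a fixed time interval. The marginal L\'evy measures are unknown, random, and may react to earlier jumps (leverage). Suppose that of order $n$ jumps are observed, and that their normalised intensity measure is mean-square H\"older continuous in total variation with exponent $H<1/2$. We prove that the minimax rate is $n^{-2H/(2H+1)}$ and that a two-step rank procedure attains it. This holds for smooth nonparametric L\'evy copulas, and also within the one-parameter Clayton and H\"usler--Reiss families. Without leverage, the Clayton parameter can be estimated at rate $n^{-1/2}$ as soon as $H\ge1/4$. The lower bound comes from an exact identity: the large jumps of a stable Clayton subordinator have the same law as those of a process with a larger Clayton parameter and suitable predictable margins. In the H\"usler--Reiss family no estimator achieves a faster rate for every fixed process, even if the margins are stable up to a stochastic volatility.
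\end{abstract}

\section{Introduction}\label{s1}

Esmaeili and Kl\"uppelberg~\cite{EK11,EK13} estimated a bivariate stable subordinator with Clayton L\'evy copula from its jumps larger than some $\eps>0$. In~\cite{EK13} the margins are fitted first and the dependence parameter afterwards. For equal margins they showed that this procedure is asymptotically normal at rate $n^{-1/2}$, where $n$ is the order of the number of observed jumps, and they studied by simulation how much the separation into two steps costs. B\"ucher and Vetter~\cite{BV} developed nonparametric estimators of the L\'evy copula, also for L\'evy processes.

The separation is most useful when the margins are the complicated part of the model. In financial data they change over time, they appear to do so more roughly than a Brownian motion (Gatheral, Jaisson and Rosenbaum~\cite{GJR}), and they respond to past jumps, as in the COGARCH model of Kl\"uppelberg, Lindner and Maller~\cite{KLM}. We call any such response \emph{leverage}. We ask how well the L\'evy copula can then be estimated, and whether anything is lost by using two steps.

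If the margins have H\"older exponent $H$ in time, the first step has a squared error of order
\[
r_n=n^{-2H/(2H+1)},
\]
which enters the second step as a bias. For $H<1/2$ it dominates $n^{-1/2}$. Experience with deterministic nuisance functions suggests that this is a defect of the method. For quadratic functionals of a density (Bickel and Ritov~\cite{BR}) and for the error variance in regression (Shen, Gao, Witten and Han~\cite{SGWH}), statistics based on close pairs of observations improve $r_n$ to $n^{-4H/(4H+1)}+n^{-1/2}$. The same improvement is available for the Clayton parameter when there is no leverage (Proposition~\ref{noleverage}).

We show that leverage rules out every such improvement. For bivariate increasing processes with a homogeneous L\'evy copula, under the mean-square H\"older condition of Definition~\ref{class} with $H<1/2$, the minimax rate is exactly $r_n$ (Theorem~\ref{minimax}). A two-step procedure attains it for every smooth L\'evy copula. Knowing that the L\'evy copula is Clayton does not improve the rate, as long as the shape of the margins is unknown.

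The reason is a failure of identifiability at each fixed $\eps$. For small $\ga>0$ we construct a process with Clayton parameter $\de+\ga$ whose observed jumps have exactly the law of those of the stable Clayton subordinator with parameter $\de$ (Theorem~\ref{equiv}). First, a stochastic flow represents the Clayton measure with parameter $\de$ as an average of Clayton measures with parameter $\de+\ga$, whose margins are distorted by only $O(\sqrt\ga)$. Then the distortion is updated after each jump in a way that removes what the jump has revealed about it.

The second idea comes from the theory of channels with feedback; see Schalkwijk and Kailath~\cite{SK} and the posterior matching scheme of Shayevitz and Feder~\cite{SF}. We verify the Poisson property by the time reversal argument for quasi-reversible queues, cf.\ Kelly~\cite{Kelly}, Ch.~3. Optimality of first-order estimators was shown by Balakrishnan, Kennedy and Wasserman~\cite{BKW} for i.i.d.\ models in which the nuisance is only known to be close to a pilot estimate. Here it occurs within a smoothness class.

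Section~\ref{s2} introduces the model and the two parametric families. In Section~\ref{s3} we define the two-step estimator and bound its risk. Section~\ref{s4} contains the construction just described and the minimax theorem. In Section~\ref{s5} we prove, for the H\"usler--Reiss family, a lower bound at a process which does not depend on $\eps$. Section~\ref{s6} makes the comparison with the model without leverage. Two lemmas are proved in the Appendix.

\section{Preliminaries}\label{s2}

\subsubsection*{The L\'evy copula with predictable margins}

Let $\mathbf X=(X_1,X_2)$ be an adapted increasing pure-jump process on $[0,1]$, defined on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. Its jump measure is assumed to have compensator $dt\,\Pi_t(dx)$ with
\begin{equation}\label{model}
\Pi_t\big([x_1,\infty)\times[x_2,\infty)\big)=\fC\big(\ov\Pi_{1,t}(x_1),\ov\Pi_{2,t}(x_2)\big),\qquad x_1,x_2>0 .
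\end{equation}
The marginal tail integrals $\ov\Pi_{k,t}(x)$ of $\Pi_t$ are predictable. As functions of $x\in(0,\infty)$ they are continuous and decrease from $\infty$ to $0$. The L\'evy copula $\fC$ is deterministic and homogeneous, i.e.\ $\fC(au)=a\fC(u)$ for $a>0$. This is the case for the L\'evy copula of every stable process; see Kallsen and Tankov~\cite{KT}. Every L\'evy copula is increasing and $1$-Lipschitz in each argument.

We say that there is \emph{no leverage} if all $\Pi_t$ are $\mathcal F_0$-measurable. We shall repeatedly use that a point process with a deterministic compensator, continuous in time, is Poisson (Jacod and Shiryaev~\cite{JS}, Th.~II.4.8).

\subsubsection*{The observation scheme}

As in~\cite{EK13}, we observe the times and sizes of all jumps with at least one component of size $\eps$ or more. A component smaller than $\eps$ is recorded as $0$. Fix $\al\in(0,1)$, let $\eps\le1$ and put $n=\eps^{-\al}$. We write the compensator of the observed jumps as $n\,dt\,Q_t(dy)$ and set $U_{k,t}=\ov\Pi_{k,t}/n$. With $\|\cdot\|$ denoting the total variation norm,
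\begin{equation}\label{suptv}
\sup_{x\ge\eps}|U_{k,t}(x)-U_{k,s}(x)|\le\|Q_t-Q_s\| .
\end{equation}

\begin{definition}\label{class}
Let $0<H\le1/2$ and $L\ge2$. A process satisfying \eqref{model} belongs to $\cM_\eps(H,L)$ if
\begin{equation}\label{holder}
\E\|Q_t-Q_s\|^2\le L^2|t-s|^{2H},\qquad s,t\in[0,1],
\end{equation}
and the event $\Omega_\eps=\{1/L\le U_{k,t}(\eps)\le L\text{ for all }k,t\}$ has probability at least $1-1/n$.
\end{definition}

The margins need not be stable; $n$ only fixes the order of the number of observations. The letter $c$ denotes positive constants which do not depend on $\eps$ and may change from line to line.

\begin{example}[Clayton and H\"usler--Reiss L\'evy copulas]\label{ex}
For $\de>0$ the Clayton L\'evy copula is
\[
\fC_\de(u_1,u_2)=(u_1^{-\de}+u_2^{-\de})^{-1/\de}.
\]
For $\theta>0$ and a standard normal variable $N$, the H\"usler--Reiss L\'evy copula (cf.~\cite{HR}) is
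\[
\fC_\theta(u_1,u_2)=\E\min\big(u_1e^{\sqrt\theta N-\theta/2},u_2\big).
\]
We write $\vt$ for the parameter of either family. The \emph{stable subordinator with parameter} $\vt$ is the L\'evy process $\mathbf S=(S_1,S_2)$ without drift which has L\'evy copula $\fC_\vt$ and marginal tail integrals $x^{-\al}$.

If $\sigma$ is positive, predictable and has bounded paths, then
\begin{equation}\label{sv}
X_1(t)=\int_0^t\sigma_s\,dS_1(s),\qquad X_2(t)=S_2(t)
\end{equation}
satisfies \eqref{model} with $\ov\Pi_{1,t}(x)=\sigma_t^\al x^{-\al}$. For $1/2\le\sigma^\al\le2$ the densities in Section~\ref{s41} give
\begin{equation}\label{svtv}
\|Q_t-Q_s\|\le c\,|\sigma^\al_t-\sigma^\al_s|,
\end{equation}
uniformly in $\eps$ and locally uniformly in $\vt$. So \eqref{holder} follows from the usual mean-square H\"older condition on the volatility.
\end{example}

\section{Two-step estimation with predictable margins}\label{s3}

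By homogeneity it suffices to estimate $\fC$ near the origin. Fix a nonempty compact set $\cK\subset(0,1/(4L)]^2$. We assume that $\fC$ is differentiable at the points of $\cK$ and that
\begin{equation}\label{smooth}
|\fC(v)-\nabla\fC(u)\cdot v|\le M|v-u|^2,\qquad u\in\cK,\ v\in[0,\infty)^2 .
\end{equation}
Since $\fC$ is Lipschitz and $\fC(u)=\nabla\fC(u)\cdot u$, this holds for some $M$ whenever $\fC$ is twice continuously differentiable on $(0,\infty)^2$. In Example~\ref{ex} one constant $M$ serves for all $\vt$ in a compact interval.

Divide $[0,1]$ into left-open blocks of length $h=1/\lceil n^{1/(2H+1)}\rceil$. Put $m=nh$ and $j_*=\lfloor m/(2L)\rfloor$. Both $h^{2H}$ and $1/m$ are of order $r_n$.

\medskip\noindent
{\bf Step 1: } For $t>h$ and $1\le j\le j_*$, let $\tau_{k,t}(j)$ be the $j$-th largest observed jump of $X_k$ in the block preceding that of $t$. If there are fewer than $j$ such jumps, set $\tau_{k,t}(j)=\eps$. Set also $\tau_{k,t}(0)=\infty$.

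\medskip\noindent
{\bf Step 2: } Pool the exceedances of these thresholds:
\begin{align*}
A_k(j)&=n^{-1}\#\{t>h:\ \Delta X_k(t)\ge\tau_{k,t}(j)\},\\
B(j_1,j_2)&=n^{-1}\#\{t>h:\ \Delta X_1(t)\ge\tau_{1,t}(j_1),\ \Delta X_2(t)\ge\tau_{2,t}(j_2)\}.
\end{align*}
Extend $A_k$ to $[0,j_*]$ by linear interpolation and $B$ to $[0,j_*]^2$ by bilinear interpolation. For $u\in\cK$ let $\wt\jmath_k$ be the smallest solution of $A_k(j)=u_k$, and put
\[
\wt\fC(u)=B(\wt\jmath_1,\wt\jmath_2).
\]
If one of the two equations has no solution, put $\wt\fC(u)=0$.

\medskip
In the families of Example~\ref{ex}, with $\vt$ in a compact interval $\Theta\subset(0,\infty)$, we fix $u\in\cK$ and let $\wt\vt$ minimise $|\fC_\vt(u)-\wt\fC(u)|$ over $\Theta$. The derivative $\p_\vt\fC_\vt(u)$ does not vanish (see the proof of Lemma~\ref{vario}), so $|\wt\vt-\vt|\le c|\wt\fC(u)-\fC_\vt(u)|$.

\begin{remark}
Step~2 ranks the local ranks a second time, which cancels the linear part of the error of Step~1. A related two-stage construction for conditional copulas is due to Gijbels, Omelka and Veraverbeke~\cite{GOV}. Taking the thresholds from the preceding block makes them predictable.
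\end{remark}

Put $V_{k,t}(j)=U_{k,t}(\tau_{k,t}(j))$ and $e_t=\max_{k,\,j\le j_*}|V_{k,t}(j)-j/m|$. The following bound for the first step is proved in the Appendix.

\begin{lemma}\label{first}
Uniformly over $\cM_\eps(H,L)$ and $t>h$ we have $\E[e_t^2\,1_{\Omega_\eps}]\le c\,r_n$.
\end{lemma}

\begin{theorem}\label{upper}
Let $H<1/2$. There is a constant $c=c(H,L,M)$ such that, for small $\eps$ and every process in $\cM_\eps(H,L)$ whose L\'evy copula satisfies \eqref{smooth},
\[
\E\sup_{u\in\cK}|\wt\fC(u)-\fC(u)|\le c\,n^{-2H/(2H+1)} .
\]
\end{theorem}

\begin{proof}
By predictability and homogeneity, the compensators of $A_k(j)$ and $B(j_1,j_2)$ at integer arguments are
\[
\int_h^1V_{k,t}(j)\,dt\qquad\text{and}\qquad\int_h^1\fC\big(V_{1,t}(j_1),V_{2,t}(j_2)\big)\,dt .
\]
On $\Omega_\eps$ they are at most $L$. Let $\zeta$ be the largest absolute difference between one of these statistics and its compensator. A counting process $N$ with continuous compensator $\Lambda$ satisfies
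\[
\PP(|N_1-\Lambda_1|\ge z,\ \Lambda_1\le v)\le2\exp\Big(-\frac{z^2}{2(v+z)}\Big);
\]
see van de Geer~\cite{vdG}, Lemma~2.1. A union bound gives $\E[\zeta^21_{\Omega_\eps}]\le c\,(\log n)/n$.

Put $e=(\int_h^1e_t^2dt)^{1/2}$ and $\eta=\zeta+e+h+1/m$. Lemma~\ref{first} yields $\E[\eta^21_{\Omega_\eps}]\le c\,r_n$, and
\begin{equation}\label{Ak}
|A_k(j)-j/m|\le\zeta+e+h,\qquad j\in[0,j_*].
\end{equation}
If some $\wt\jmath_k$ does not exist, then $A_k(j_*)<1/(4L)$. Hence $\eta\ge1/(4L)$, and the error at $u$ is at most $1\le16L^2\eta^2$.

Otherwise let $(j_1,j_2)$ be a corner of the grid square containing $(\wt\jmath_1,\wt\jmath_2)$. By \eqref{Ak} we have $|V_{k,t}(j_k)-u_k|\le e_t+\eta$. Integrating \eqref{smooth} over $t$ gives
\[
\big|B(j_1,j_2)-\nabla\fC(u)\cdot\big(A_1(j_1),A_2(j_2)\big)\big|\le3\zeta+8M\eta^2 .
\]
Now average over the four corners with the interpolation weights. The first term becomes $\wt\fC(u)$ and the second becomes $\nabla\fC(u)\cdot u=\fC(u)$.

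These bounds do not depend on $u$. Outside $\Omega_\eps$ the error is at most $1$, because $0\le\wt\fC(u)\le u_1$. The risk is therefore at most $c(r_n+\sqrt{(\log n)/n})$, and the first term dominates for $H<1/2$.
\end{proof}

\section{Optimality of the two-step estimates}\label{s4}

Fix one of the families of Example~\ref{ex} and a parameter $\vt$. For small $s\ge0$ put $\vt_s=\de+s$ in the Clayton case and $\vt_s=\theta-s$ in the H\"usler--Reiss case. In both cases the dependence increases with $s$. Write $F_s(z)=\fC_{\vt_s}(e^{z_1},e^{z_2})$ and $\p_k=\p/\p z_k$.

\subsection{Auxiliary results}\label{s41}

We code an observed jump as $y=(I,z)$. Here $I\subset\{1,2\}$ is the set of observed components, $z_k=-\al\log(x_k/\eps)\le0$ for $k\in I$, and $z_k=0$ for $k\notin I$. Let $E$ be the space of these marks, and put
\[
p_s^{\{1,2\}}=\p_1\p_2F_s,\qquad p_s^{\{k\}}=\p_k(e^{z_k}-F_s).
\]
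With $w=z_1-z_2$ and $P=1/(1+e^{\de w})$, the Clayton family has
\[
p_0^{\{1,2\}}=(1+\de)e^{z_1}P^{1+1/\de}(1-P),\qquad p_0^{\{1\}}=e^{z_1}(1-P^{1+1/\de}).
\]
With $\Phi$ the standard normal distribution function, the H\"usler--Reiss family has
\[
p_0^{\{1,2\}}=\frac{e^{z_1}}{\sqrt\theta}\,\Phi'\Big(\frac{w+\theta/2}{\sqrt\theta}\Big),\qquad p_0^{\{1\}}=e^{z_1}\Phi\Big(\frac{w+\theta/2}{\sqrt\theta}\Big).
\]
The formulas for $p_0^{\{2\}}$ are symmetric.

Let $\varphi_1,\varphi_2$ be increasing $C^1$ diffeomorphisms of $\R$. For the L\'evy copula $\fC_{\vt_s}$ and the margins
\begin{equation}\label{margins}
\ov\Pi_k(x)=n\exp\varphi_k\big(-\al\log(x/\eps)\big),
\end{equation}
the normalised intensity of the observed marks has the Lebesgue density
\begin{equation}\label{density}
p_s^I\big(\varphi_1(z_1),\varphi_2(z_2)\big)\prod_{k\in I}\varphi_k'(z_k).
\end{equation}
For $s=0$ and $\varphi_k(z)=z$ we obtain the normalised intensity $Q$ of the stable subordinator with parameter $\vt$. It does not depend on $\eps$, and $\Lambda_0:=Q(E)\le2$.

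The first lemma shows that a change of the parameter acts on $F_s$ through a squared distance between two curves in a Hilbert space.

\begin{lemma}\label{vario}
There are a separable real Hilbert space $\fh$ and smooth $\fh$-valued functions $v_1(s,z)$ and $v_2(s,z)$, $z\in\R$, such that
\begin{equation}\label{pde}
\p_sF_s(z)=\tfrac12\,|v_1(s,z_1)-v_2(s,z_2)|^2\,\p_1\p_2F_s(z).
\end{equation}
Uniformly for small $s$, every $z$-derivative of positive order of $v_k$ and of $|v_k|^2$ is bounded, and $|\p_sv_k|+|\p_s\p_zv_k|\le c(1+|z|)$.
\end{lemma}

\begin{proof}
Homogeneity means $\p_1F_s+\p_2F_s=F_s$, and hence
\begin{equation}\label{euler}
(\p_k^2-\p_k)F_s=-\p_1\p_2F_s,\qquad k=1,2.
\end{equation}
In the H\"usler--Reiss case the definition gives $\p_sF_s=-\frac12(\p_1^2-\p_1)F_s$. So we can take $\fh=\R$, $v_1=1$ and $v_2=0$.

In the Clayton case we write $\de$ for $\de+s$. Differentiation gives
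\[
\p_sF_s=-\de^{-2}F_s\,\big(P\log P+(1-P)\log(1-P)\big),\qquad\p_1\p_2F_s=(1+\de)F_s\,P(1-P).
\]
The ratio of these two expressions is $g(\de w)/(\de^2(1+\de))$, where
\[
g(w)=f(w)+f(-w),\qquad f(w)=(1+e^{-w})\log(1+e^w).
\]
The function $f''(w)=e^{-w}\log(1+e^w)-1/(1+e^w)$ is integrable, and $f''+f'''=e^w/(1+e^w)^2$. The right-hand side is the logistic density, whose Fourier transform is $\pi\omega/\sinh\pi\omega$. Hence $g''$ has the positive Fourier transform $2\pi\omega/((1+\omega^2)\sinh\pi\omega)$. Inverting and integrating twice, we obtain
\[
g(w)=4\log2+\int_\R|e^{i\omega w}-1|^2\,\nu(d\omega),\qquad\nu(d\omega)=\frac{d\omega}{2\omega(1+\omega^2)\sinh\pi\omega}.
\]
Regard $\fh=\R\oplus L^2(\nu;\mathbb C)$ as a real Hilbert space, let $\kappa^2=2/(\de^2(1+\de))$, and put
\[
v_1(s,z)=\kappa\big(\sqrt{4\log2},\ e^{i\de\omega z}-1\big),\qquad v_2(s,z)=\kappa\big(0,\ e^{i\de\omega z}-1\big).
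\]
Then \eqref{pde} holds. The bounds follow because $\int\omega^{2j}d\nu<\infty$ for $j\ge1$, because $|v_k|^2$ differs from $\kappa^2g(\de z)$ by a constant, and because $g'$ is bounded.
\end{proof}

Let $W$ be a cylindrical Brownian motion in $\fh$ with time set $[0,\ga]$. In an orthonormal basis it is a family of independent Brownian motions. Denote its path space by $\Xi$ and its law by $G$. We write $Y=O_*(\ga^a)$ if, for every $q<\infty$, the norm of $Y$ in $L^q(G\otimes Q)$ is at most $c_q\ga^a$ for all sufficiently small $\ga$.

\begin{lemma}\label{flow}
For small $\ga>0$ there are increasing $C^1$ diffeomorphisms $\varphi_1,\varphi_2$, measurable functions of $W$, with $\E e^{\varphi_k(z)}\le e^z$ and the following property. The measure \eqref{density} with $s=\ga$ equals $\ell(W,y)\,Q(dy)$, where
\begin{equation}\label{expansion}
\int\ell(\xi,y)\,G(d\xi)=1\quad\text{for $Q$-a.e. }y,\qquad\ell=1+\langle\psi(y),W_\ga\rangle+O_*(\ga).
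\end{equation}
The function $\psi:E\to\fh$ does not depend on $\ga$, and $\int e^{a|\psi|^2}dQ<\infty$ for some $a>0$. In the H\"usler--Reiss case $\varphi_1(z)=z+W_\ga-\ga/2$ and $\varphi_2(z)=z$.
\end{lemma}

The $\varphi_k$ are the stochastic flows generated by the $v_k$; the details are in the Appendix. By \eqref{expansion} the average intensity is $Q$. If $W$ were drawn only once, the observations would soon reveal the distortion. The next lemma describes dynamics which prevent this. We add to $E$ a mark $\circ$ for unobserved transitions and write $E_\circ=E\cup\{\circ\}$.

\begin{lemma}\label{reversal}
Let $J(d\xi,dy,d\xi')=G(d\xi)R(\xi,dy,d\xi')$ be a finite measure on $\Xi\times E_\circ\times\Xi$. Assume that its first and third marginals both equal $\rho\,G$ for a function $\rho>0$, and that
\[
J(\Xi,dy,d\xi')=Q(dy)\,G(d\xi')\qquad\text{on }E\times\Xi .
\]
Let $(\xi_t)$ be the Markov jump process with initial law $G$ which moves from $\xi$ to $\xi'$, emitting the mark $y$, at rate $nR(\xi,dy,d\xi')$. Then $(\xi_t)$ is non-explosive and stationary, and the marks in $E$ form a Poisson process with intensity $n\,dt\,Q(dy)$. The conditional probability of a transition in $[0,t]$ is at most $nt\rho(\xi_0)$ given $\xi_0$, and at most $nt\rho(\xi_t)$ given $\xi_t$.
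\end{lemma}

\begin{proof}
Disintegrate $J$ also as $G(d\xi')R^*(\xi',dy,d\xi)$. The jump chains of $R$ and $R^*$ have the finite invariant measure $\rho G$, which is equivalent to $G$. Along a stationary chain the sum of the values of $1/\rho$ is almost surely infinite, so neither process explodes.

On the event of $k$ transitions in $[0,t]$, at times $t_1<\dots<t_k$, the law of the path is
\[
G(d\xi^0)\prod_{i=1}^kR(\xi^{i-1},dy_i,d\xi^i)\;n^k\exp\Big(-n\sum_{i=0}^k\rho(\xi^i)(t_{i+1}-t_i)\Big)dt_1\cdots dt_k,
\]
where $t_0=0$ and $t_{k+1}=t$. The product of the first two factors equals $G(d\xi^k)\prod_iR^*(\xi^i,dy_i,d\xi^{i-1})$. Hence the reversed path is the process with rates $nR^*$ started in $G$. This gives stationarity and the last assertion.

The reversed process emits marks in $E$ at rate $nR^*(\xi',dy,\Xi)=nQ(dy)$, whatever its state. They therefore form a Poisson process, and this remains true when time is reversed again.
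\end{proof}

\subsection{Observational equivalence and the minimax rate}\label{s42}

\begin{theorem}\label{equiv}
Consider the Clayton or the H\"usler--Reiss family and fix $\vt$. There are $\ga_0,c>0$ such that for all $\eps\le1$ and $0<\ga\le\ga_0$ there exists a process \eqref{model} with L\'evy copula $\fC_{\vt_\ga}$ and the following properties.
\begin{enumerate}
\item[(i)] Its observed jumps have exactly the law of the observed jumps of the stable subordinator with parameter $\vt$.
\item[(ii)] $\E\|Q_t-Q_s\|^2\le c\,\ga\,\min(1,\,n\ga|t-s|)$ for all $s,t\in[0,1]$.
\item[(iii)] $\PP(\sup_t\|Q_t-Q\|>\eta)\le c_{q,\eta}\,n\ga^q$ for all $\eta,q>0$.
\end{enumerate}
In the H\"usler--Reiss case the process has the form \eqref{sv}.
\end{theorem}

\begin{proof}
\emph{The unobserved mark.} Take $\ell$ and $\psi$ from Lemma~\ref{flow} and put $\Lambda(\xi)=\int_E\ell(\xi,y)\,Q(dy)$. Then $\int\Lambda\,dG=\Lambda_0$ and $\Lambda-\Lambda_0=O_*(\ga^{1/2})$. Extend $Q$, $\ell$ and $\psi$ to $E_\circ$ by
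\[
Q(\{\circ\})=1,\qquad\ell(\xi,\circ)=(1+\Lambda_0-\Lambda(\xi))^+,\qquad\psi(\circ)=-\int_E\psi\,dQ .
\]
Then $\int_{E_\circ}\psi\,dQ=0$, and $\rho:=\int_{E_\circ}\ell\,dQ=\max(\Lambda,1+\Lambda_0)$. Define also
\[
\ell^*(\xi,y)=1\quad\text{for }y\in E,\qquad\ell^*(\xi,\circ)=\rho(\xi)-\Lambda_0 .
\]
Since $(\Lambda-\Lambda_0-1)^+\le(\Lambda-\Lambda_0)^2$, the expansion in \eqref{expansion} holds on $E_\circ$, and $1\le\ell^*=1+O_*(\ga)$. Moreover $\int_{E_\circ}\ell^*dQ=\rho$, and $\int\ell\,dG=\int\ell^*dG$ for almost every $y\in E_\circ$.

\smallskip
\emph{The transitions.} Let $T_y$ subtract the linear path $s\mapsto s\psi(y)$ from $W$, and put
\[
\cE(W,y)=\exp\big(\langle\psi(y),W_\ga\rangle-\ga|\psi(y)|^2/2\big).
\]
By the Cameron--Martin theorem, $T_y$ maps the measure $\cE(\cdot,y)\,G$ to $G$. The exponential moment of $|\psi|^2$ gives $\cE^{-1}=O_*(1)$ and $\cE=1+\langle\psi,W_\ga\rangle+O_*(\ga)$. Thus $\ell-\cE=O_*(\ga)$.

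Let $J_0$ be the image of $\min(\ell,\cE)\,G\otimes Q$ under $(\xi,y)\mapsto(\xi,y,T_y\xi)$. The densities of its $(\xi,y)$-marginal and its $(\xi',y)$-marginal fall short of $\ell$ and $\ell^*$ by
\[
\beta=(\ell-\cE)^+\qquad\text{and}\qquad\beta^*(\xi',y)=\ell^*(\xi',y)-1+(1-\ell/\cE)^+(T_y^{-1}\xi',y).
\]
Both functions are nonnegative and $O_*(\ga)$. For $\beta^*$, note that the $q$-th moment of its last term is at most $\iint|\cE-\ell|^q\cE^{1-q}\,dG\,dQ$. They also have the same $G$-integral $b(y)$. With $0/0=0$, put
\[
J_1=\frac{\beta(\xi,y)\,\beta^*(\xi',y)}{b(y)}\,G(d\xi)\,Q(dy)\,G(d\xi'),\qquad J=J_0+J_1 .
\]
The two marginals of $J$ just considered have the densities $\ell$ and $\ell^*$. So Lemma~\ref{reversal} applies.

\smallskip
\emph{The process.} Let $\Pi_t$ have the L\'evy copula $\fC_{\vt_\ga}$ and the margins \eqref{margins}, with the $\varphi_k$ evaluated at $\xi_{t-}$ (and $\xi_{0-}=\xi_0$). The emitted marks in $E$ have compensator $n\,dt\,\ell(\xi_{t-},y)\,Q(dy)=n\,dt\,Q_t(dy)$. We take them as the observed jumps of $\mathbf X$. The unobserved component of a single jump is drawn from its conditional law under $\Pi_t$. The jumps with both components below $\eps$ are added as a conditionally Poisson process with intensity $dt\,\Pi_t$. They are summable, since $\E\ov\Pi_{k,t}(x)\le x^{-\al}$.

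The resulting process satisfies \eqref{model}, and (i) follows from Lemma~\ref{reversal}. In the H\"usler--Reiss case $\ov\Pi_{1,t}(x)=\sigma_t^\al x^{-\al}$, where $\sigma_t^\al$ is $\exp(W_\ga-\ga/2)$ evaluated at $\xi_{t-}$. Then $(\int\sigma^{-1}dX_1,X_2)$ has a deterministic compensator, and it is the stable subordinator with parameter $\vt_\ga$.

\smallskip
\emph{Proof of (ii).} Let $|\cdot|_2$ be the norm of $L^2(E,Q)$, and define the Hilbert--Schmidt operator $\Gamma:\fh\to L^2(E,Q)$ by $\Gamma a=\langle\psi(\cdot),a\rangle$. Write
\[
\ell(\xi,\cdot)=1+Z(\xi)+Z'(\xi),\qquad Z(W)=\Gamma W_\ga .
\]
Then $|Z|_2=O_*(\ga^{1/2})$ and $|Z'|_2=O_*(\ga)$. By stationarity and the Cauchy--Schwarz inequality it suffices to bound $\E|\ell(\xi_t,\cdot)-\ell(\xi_0,\cdot)|_2^2$. The bound $c\ga$ is immediate, so assume $n\ga t\le1$.

The increment of $Z'$ vanishes unless a transition occurs. The last assertion of Lemma~\ref{reversal} gives
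\[
\E|Z'(\xi_t)-Z'(\xi_0)|_2^2\le4nt\int\rho\,|Z'|_2^2\,dG\le c\,nt\ga^2 .
\]

Put $\Delta Z=Z(\xi')-Z(\xi)$. Under $J_0$ we have $\Delta Z=-\ga\Gamma\psi(y)$. Under $J_1$ we use
\[
\int|\Delta Z|_2^q\,dJ_1\le c\iint|Z|_2^q\,(\beta+\beta^*)\,dG\,dQ\le c\ga^{1+q/2},\qquad q=2,4 .
\]
Hence $\int|\Delta Z|_2^2\,dJ\le c\ga^2$.

Split the drift $\mu(\xi)=\int\Delta Z\,R(\xi,dy,d\xi')$ as $\mu_0+\mu_1$, according to $J=J_0+J_1$. Since $\psi$ has integral zero,
\[
\mu_0=-\ga\,\Gamma\int_{E_\circ}\psi\,\big(\min(\ell,\cE)-1\big)\,dQ,\qquad\text{so}\qquad|\mu_0|_2=O_*(\ga^{3/2}).
\]
With $\ov\beta(\xi)=\int\beta(\xi,y)\,Q(dy)$, two applications of the Cauchy--Schwarz inequality give
\[
\int|\mu_1|_2^2\,dG\le\int\ov\beta(\xi)\,|\Delta Z|_2^2\,dJ_1\le\Big(\int\ov\beta^{\,3}dG\Big)^{1/2}\Big(\int|\Delta Z|_2^4\,dJ_1\Big)^{1/2}\le c\ga^3 .
\]
The process $Z(\xi_t)-Z(\xi_0)-n\int_0^t\mu(\xi_s)\,ds$ is a martingale with second moment $nt\int|\Delta Z|_2^2\,dJ$. Consequently
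\[
\E|Z(\xi_t)-Z(\xi_0)|_2^2\le c\,(nt\ga^2+n^2t^2\ga^3)\le c\,nt\ga^2 .
\]
Only finitely many moments have been used, so a single $\ga_0$ suffices.

\smallskip
\emph{Proof of (iii).} Let $D=\{\xi:\int_E|\ell(\xi,y)-1|\,Q(dy)>\eta\}$. The probability of visiting $D$ during $[0,1]$ is at most $G(D)+n\int_D\rho\,dG$. By Markov's inequality, $G(D)$ is smaller than every power of $\ga$ as $\ga\to0$. Since $\rho=O_*(1)$, this proves (iii).
\end{proof}

We can now determine the optimal rate.

\begin{theorem}\label{minimax}
Let $0<H<1/2$ and $L\ge2$, and let $\Theta\subset(0,\infty)$ be a compact interval of positive length. For the Clayton family and for the H\"usler--Reiss family there is $c>0$ such that, for small $\eps$,
\begin{equation}\label{rate}
c^{-1}n^{-2H/(2H+1)}\le\inf_{\wh\vt}\ \sup\ \E|\wh\vt-\vt|\le c\,n^{-2H/(2H+1)} .
\end{equation}
The infimum is over all estimators based on the observed jumps. The supremum is over all $\vt\in\Theta$ and all processes in $\cM_\eps(H,L)$ with L\'evy copula $\fC_\vt$. In the H\"usler--Reiss case it may be restricted to processes of the form \eqref{sv}.

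The same bounds hold for the risk $\E\sup_\cK|\wh\fC-\fC|$ over all homogeneous L\'evy copulas satisfying \eqref{smooth}, provided $M$ is large enough to admit the $\fC_\vt$, $\vt\in\Theta$. In each case the two-step estimator attains the upper bound.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{upper}. For the lower bounds take $\vt$ in the interior of $\Theta$ and apply Theorem~\ref{equiv} with $\ga=ar_n$. Since $2H\le1$,
\begin{equation}\label{choice}
\ga\min(1,n\ga|t-s|)\le\ga\,(n\ga|t-s|)^{2H}=a^{1+2H}|t-s|^{2H}.
\end{equation}
So \eqref{holder} holds if $a>0$ is small. Property (iii) with $\eta=1/2$ and large $q$ gives $\PP(\Omega_\eps)\ge1-1/n$ for small $\eps$.

Thus this process and the stable subordinator both belong to $\cM_\eps(H,L)$. Their observations have the same law, and their parameters differ by $\ga$. Every estimator therefore has risk at least $\ga/2$ under one of them. Finally, $|\fC_{\vt_\ga}(u)-\fC_\vt(u)|\ge\ga/c$ for $u\in\cK$, which gives the nonparametric bound.
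\end{proof}

\begin{remark}
(i) Consider a confidence interval for $\vt$ with level $1-p$ uniformly over the processes in \eqref{rate}. Under a stable subordinator with interior parameter $\vt$, it contains both $\vt$ and $\vt_\ga$ with probability at least $1-2p$. Its length must therefore be at least of order $r_n$ even for data from a L\'evy process. No test of the L\'evy hypothesis based on the observed jumps can detect the alternative.

(ii) For $H=1/2$ the same argument allows $\ga=L/\sqrt{cn}$. The ambiguity is then of the same order as the standard error in~\cite{EK13}, and it grows linearly in $L$.

(iii) In the Clayton case the construction changes the shape of the margins. We do not claim the lower bound for Clayton models whose margins are known to be stable up to scale. For such a finite-dimensional nuisance, higher-order orthogonal scores as in Bonhomme, Jochmans and Weidner~\cite{BJW} may do better. Note also that the margins we construct have jumps; their regularity is in mean square.
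\end{remark}

\section{A lower bound for a fixed process}\label{s5}

The process of Theorem~\ref{equiv} depends on $\eps$, whereas limit theorems such as those in~\cite{EK13} keep the process fixed. In the H\"usler--Reiss family this does not allow a better rate. We use a diagonal argument in the spirit of Ritov and Bickel~\cite{RB}.

\begin{theorem}\label{fixed}
Let $H,L,\Theta$ be as in Theorem~\ref{minimax}. Let $(\wh\theta_\eps)$ be any family of estimators and let $0<a_\eps=o(n^{-2H/(2H+1)})$ as $\eps\to0$. Then there is a process \eqref{sv} with H\"usler--Reiss parameter $\theta\in\Theta$ and $1/2\le\sigma^\al\le2$, which belongs to $\cM_\eps(H,L)$ for every $\eps$, and for which $(\wh\theta_\eps-\theta)/a_\eps$ is not bounded in probability as $\eps\to0$.
\end{theorem}

\begin{proof}
Assume that the ratio is bounded in probability for every such process. Fix $\theta_0$ in the interior of $\Theta$ and a small $\omega>0$, and put $\omega_k=2^{-k}\omega$. We shall choose thresholds with $2^{1/\al}\eps_{k+1}\le\eps_k$. Put
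\[
n_k=\eps_k^{-\al},\qquad\ga_k=b_kr_{n_k},\qquad\theta_k=\theta_{k-1}-\ga_k .
\]
The constant $b_k>0$ is fixed before $\eps_k$. By \eqref{choice} we can take it so small that the process of Theorem~\ref{equiv} for $(\theta_{k-1},\ga_k,\eps_k)$ satisfies \eqref{holder} with $\omega_k$ in place of $L$.

\smallskip
\emph{One stage.} That process can be generated from the stable subordinator with parameter $\theta_k$ and independent auxiliary randomness, as follows. Let $\la^k_t$ be $\exp(W_{\ga_k}-\ga_k/2)$ evaluated at $\xi_{t-}$, and multiply the first component of each input jump by $(\la^k_t)^{1/\al}$. If the result is observable at threshold $\eps_k$, with mark $y$, draw the new state from the conditional law of $\xi'$ given $(\xi,y)$ under $J$. In addition, make transitions with mark $\circ$ at rate $n_k\ell(\xi_{t-},\circ)\le3n_k$.

This rule can be applied to any input process. We modify it by setting $\la^k=1$ from the first time at which $|\la^k-1|$ would exceed $2^{-k-2}$, and call the resulting map $\mathcal T_k$. Let $\pi_k$ be the probability of this event when the input is the stable subordinator with parameter $\theta_k$. By Theorem~\ref{equiv}(iii), $\pi_k$ tends to zero faster than every power of $1/n_k$ as $\eps_k\to0$.

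\smallskip
\emph{Finitely many stages.} Under $\PP_K$ let $\mathbf X=\mathcal T_1\circ\dots\circ\mathcal T_K(\mathbf S)$, where $\mathbf S$ has parameter $\theta_K$ and the stages use independent randomness. This process has the form \eqref{sv} with $\sigma^\al=\prod_{k\le K}\la^k$, and all partial products lie in $[1/2,2]$.

Let $\cG_K$ be generated by $\la^1,\dots,\la^K$ and the observation of $\mathbf X$ at threshold $\eps'_K=2^{1/\al}\eps_{K+1}$. These variables are functions of the auxiliary randomness of the first $K$ stages and of the input of $\mathcal T_K$ observed at threshold $\eps_{K+1}$. Theorem~\ref{equiv}(i) therefore gives
\begin{equation}\label{tvstep}
|\PP_{K+1}(D)-\PP_K(D)|\le\pi_{K+1},\qquad D\in\cG_K .
\end{equation}
Under every $\PP_K$ with $K\ge k$, the process $\la^k$ changes at rate at most $6n_k$, and its increments are at most $1$. With \eqref{suptv} and \eqref{tvstep} we obtain
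\[
\E_K|\la^k_t-\la^k_s|^2\le\min\Big(6n_k|t-s|,\ \ \omega_k^2|t-s|^{2H}+\sum_{j=k}^K\pi_j\Big).
\]
Define $d_k>0$ by $6n_kd_k=\omega_k^2d_k^{2H}$. Since $d_k$ is of polynomial order in $n_k$, choosing the thresholds successively small enough ensures $\sum_{j\ge k}\pi_j\le\omega_k^2d_k^{2H}$ for every $k$. Using the first bound for $|t-s|\le d_k$ and the second otherwise, we get
\begin{equation}\label{stageholder}
\E_K|\la^k_t-\la^k_s|^2\le2\omega_k^2|t-s|^{2H}.
\end{equation}
We also make $\sum_k\ga_k$ so small that $\theta_\infty=\lim\theta_k$ lies in $\Theta$. For small $\omega$, Minkowski's inequality and \eqref{svtv} show that the process under $\PP_K$ belongs to $\cM_\eps(H,L)$ for all $\eps$.

Our assumption thus applies to $\PP_K$, which does not depend on $\eps_{K+1}$. We can therefore take $\eps_{K+1}$ so small that, in addition,
\begin{equation}\label{fool}
\ga_{K+1}\ge K\,a_{\eps'_K}\qquad\text{and}\qquad\PP_K\big(|\wh\theta_{\eps'_K}-\theta_K|\le\ga_{K+1}/2\big)\ge1-2^{-K}.
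\end{equation}

\smallskip
\emph{The limit.} By \eqref{tvstep} the $\PP_K$ converge in total variation on each $\cG_k$. Kolmogorov's extension theorem gives a law $\PP_\infty$ of the sequence $(\la^k)$ and of the jump measure of $\mathbf X$. The product $\sigma^\al=\prod_k\la^k$ converges uniformly, and \eqref{stageholder} passes to the limit.

We identify the compensator. For $K\le\infty$ let $\Pi^K_t$ be the L\'evy measure in \eqref{sv} with parameter $\theta_K$ and $\sigma^\al=\prod_{k\le K}\la^k$. Let $\chi$ be a bounded function of a jump as observed at a fixed threshold, equal to zero on unobserved jumps. Let $\Psi$ be bounded, $\cG_k$-measurable and determined by time $s$. For $K\ge k$,
\[
\E_K\Big[\Psi\Big(\sum_{s<u\le t}\chi(\Delta\mathbf X(u))-\int_s^t\!\!\int\chi\,d\Pi_u^K\,du\Big)\Big]=0 .
\]
The sums have uniformly bounded second moments. For $j\le K\le\infty$, the integral $\int\chi\,d\Pi^K_u$ differs from the $\cG_j$-measurable variable $\int\chi\,d\Pi^j_u$ by a quantity which tends to zero uniformly as $j\to\infty$. Hence the identity holds for $K=\infty$.

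So under $\PP_\infty$ the process has the form \eqref{sv} with parameter $\theta_\infty$, and it belongs to every $\cM_\eps(H,L)$. Since $\theta_K-\theta_\infty\ge\ga_{K+1}$, relations \eqref{tvstep} and \eqref{fool} give
\[
\PP_\infty\big(|\wh\theta_{\eps'_K}-\theta_\infty|\ge K\,a_{\eps'_K}/2\big)\to1 .
\]
This contradicts the assumption.
\end{proof}

\section{Comparison with estimation without leverage}\label{s6}

It remains to show that the slow rate is caused by leverage and not by roughness alone. We apply the concordance estimator of Oakes~\cite{O82} to pairs of joint jumps which are close in time, with the bandwidth of~\cite{SGWH}.

Divide $[0,1]$ into cells of length $b=1/\lceil n^{2/(4H+1)}\rceil$. Let $N_0$ be the number of ordered pairs of distinct jumps which lie in the same cell and have both components observed. Let $N_1$ be the number of concordant pairs among them. Let $\wh\de$ minimise $|N_1/N_0-(1+\de)/(2+\de)|$ over $\Theta$, with $0/0=0$.

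\begin{proposition}\label{noleverage}
Uniformly over all processes in $\cM_\eps(H,L)$ without leverage and with Clayton parameter $\de\in\Theta$,
\[
\E|\wh\de-\de|\le c\,\big(n^{-4H/(4H+1)}+n^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
Let $Q_t^\|$ be the restriction of $Q_t$ to the joint jumps. After normalisation, its survival function has the form $(1+f_1(x_1)+f_2(x_2))^{-1/\de}$, with continuous increasing $f_k$ vanishing at $\eps$. Its survival copula is thus the ordinary Clayton copula, whatever the margins; this is the truncation invariance studied by Oakes~\cite{O05}. Two independent draws from it are concordant with probability $p=(1+\de)/(2+\de)$; see~\cite{O82}.

Consider the symmetric bilinear form
\[
\mathcal B(\mu,\mu')=\iint\big(1\{x,x'\text{ concordant}\}-p\big)\,\mu(dx)\,\mu'(dx').
\]
It satisfies $\mathcal B(Q_t^\|,Q_t^\|)=0$ for all $t$, and therefore
\begin{equation}\label{bilinear}
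|\mathcal B(Q^\|_s,Q^\|_t)|=\tfrac12\,|\mathcal B(Q^\|_t-Q^\|_s,Q^\|_t-Q^\|_s)|\le\tfrac12\|Q_t-Q_s\|^2 .
\end{equation}
Given $\mathcal F_0$ the jumps form a Poisson process. So $T=(N_1-pN_0)/(n^2b)$ has conditional mean $b^{-1}\iint\mathcal B(Q_s^\|,Q_t^\|)\,ds\,dt$, where the integral is over pairs $(s,t)$ in a common cell. By \eqref{holder} and \eqref{bilinear}, its expected absolute value is at most $L^2b^{2H}$.

On $\Omega_\eps$, each cell contributes a conditional variance of at most $c((nb)^2+(nb)^3)$ to $N_0$ and to $N_1$. Hence $T$ and $N_0/(n^2b)$ have conditional variances at most $c(1/(n^2b)+1/n)$. The conditional mean of $N_0/(n^2b)$ is at least $(2^{-1/\de}/L)^2$ on $\Omega_\eps$. Chebyshev's inequality now gives
\[
\E|N_1/N_0-p|\le c\,\big(b^{2H}+(n^2b)^{-1/2}+n^{-1/2}\big),
\]
and the assertion follows from the choice of $b$.
\end{proof}

This rate is strictly faster than $r_n$ for every $H<1/2$. For $H=1/4$, for instance, it is $n^{-1/2}$, while the minimax rate with leverage is $n^{-1/3}$. Inequality \eqref{bilinear} holds with leverage as well. What fails is the formula for the mean of $T$, because the first jump of a pair changes the intensity of the second.

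\begin{thebibliography}{99}

\bibitem{BKW} S.~Balakrishnan, E.H. Kennedy and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem{BR} P.J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a A}, 50:381--393, 1988.

\bibitem{BJW} S.~Bonhomme, K.~Jochmans and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem{BV} A.~B\"ucher and M.~Vetter. Nonparametric inference on L\'evy measures and copulas. {\em Ann. Statist.}, 41:1485--1515, 2013.

\bibitem{EK11} H.~Esmaeili and C.~Kl\"uppelberg. Parametric estimation of a bivariate stable L\'evy process. {\em J. Mult. Anal.}, 102:918--930, 2011.

\bibitem{EK13} H.~Esmaeili and C.~Kl\"uppelberg. Two-step estimation of a multivariate L\'evy process. arXiv:1306.1725, 2013.

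\bibitem{GJR} J.~Gatheral, T.~Jaisson and M.~Rosenbaum. Volatility is rough. {\em Quant. Finance}, 18:933--949, 2018.

\bibitem{vdG} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\em Ann. Statist.}, 23:1779--1801, 1995.

\bibitem{GOV} I.~Gijbels, M.~Omelka and N.~Veraverbeke. Estimation of a copula when a covariate affects only marginal distributions. {\em Scand. J. Statist.}, 42:1109--1126, 2015.

\bibitem{HR} J.~H\"usler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. {\em Statist. Probab. Lett.}, 7:283--286, 1989.

\bibitem{JS} J.~Jacod and A.N. Shiryaev. {\em Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin, 2003.

\bibitem{KT} J.~Kallsen and P.~Tankov. Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas. {\em J. Mult. Anal.}, 97:1551--1572, 2006.

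\bibitem{Kelly} F.P. Kelly. {\em Reversibility and Stochastic Networks}. Wiley, Chichester, 1979.

\bibitem{KLM} C.~Kl\"uppelberg, A.~Lindner and R.~Maller. A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. {\em J. Appl. Probab.}, 41:601--622, 2004.

\bibitem{Kunita} H.~Kunita. {\em Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, Cambridge, 1990.

\bibitem{O82} D.~Oakes. A model for association in bivariate survival data. {\em J. Roy. Statist. Soc. B}, 44:414--422, 1982.

\bibitem{O05} D.~Oakes. On the preservation of copula structure under truncation. {\em Canad. J. Statist.}, 33:465--468, 2005.

\bibitem{RB} Y.~Ritov and P.J. Bickel. Achieving information bounds in non and semiparametric models. {\em Ann. Statist.}, 18:925--938, 1990.

\bibitem{SK} J.P.M. Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback~I. {\em IEEE Trans. Inform. Theory}, 12:172--182, 1966.

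\bibitem{SF} O.~Shayevitz and M.~Feder. Optimal feedback communication via posterior matching. {\em IEEE Trans. Inform. Theory}, 57:1186--1222, 2011.

\bibitem{SGWH} Y.~Shen, C.~Gao, D.~Witten and F.~Han. Optimal estimation of variance in nonparametric regression with random design. {\em Ann. Statist.}, 48:3589--3618, 2020.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{first}]
Fix a component $k$ and drop it from the notation. Let $(s,s+h]$ be the block preceding that of $t$. Let $mN(x)$ be the number of jumps of size at least $x$ in this block, and put
\[
D_{t'}=\sup_{x\ge\eps}|U_{t'}(x)-U_s(x)|,\qquad\Delta=\sup\big\{|N(x)-U_s(x)|:\ x\ge\eps,\ U_s(x)\le1\big\}.
\]
The process $D$ is predictable after time $s$. By \eqref{suptv} and \eqref{holder}, $\E D_{t'}^2\le c/m$ for $s\le t'\le s+2h$.

We first show $\E\Delta^2\le c/m$. By continuity of the margins, the points $(t',u)$ with $u=U_{t'}(\Delta X(t'))$ have compensator $n\,dt'\,du$, so they form a Poisson process. For $x\ge\eps$, the indicators of $\{\Delta X(t')\ge x\}$ and $\{u\le U_s(x)\}$ can differ only if $|u-U_s(x)|\le D_{t'}$. Counting the points in the block, we get
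\[
\Delta\le\sup_{a\le1}\Big|\frac{\#\{u\le a\}}m-a\Big|+\max_a\frac{\#\{|u-a|\le D_{t'}+m^{-1/2}\}}m,
\]
where the maximum is over the multiples of $m^{-1/2}$ in $[0,1]$.

The first term has second moment at most $4/m$ by Doob's inequality. In the second term, each normalised count has compensator at most
\[
2h^{-1}\int_s^{s+h}D_{t'}\,dt'+2m^{-1/2}.
\]
This bound does not depend on $a$ and has second moment at most $c/m$. Each martingale part therefore has variance at most $cm^{-3/2}$. There are at most $\sqrt m+1$ of them, and so $\E\Delta^2\le c/m$.

Now work on $\Omega_\eps$. Every $a\in(0,1/L]$ equals $U_s(x)$ for some $x\ge\eps$. Suppose that $\Delta<1/(2L)$ and $1\le j\le j_*$. If $a>j/m+\Delta$, then $N(x)>j/m$, so $\tau_t(j)\ge x$ and $U_s(\tau_t(j))\le a$. If $a<j/m-\Delta$, then $N(x)<j/m$, so $\tau_t(j)\le x$ and $U_s(\tau_t(j))\ge a$. Thus $|U_s(\tau_t(j))-j/m|\le\Delta$.

If $\Delta\ge1/(2L)$, the same difference is at most $L\le2L^2\Delta$. In both cases $|V_t(j)-j/m|\le2L^2\Delta+D_t$, and the lemma follows.
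\end{proof}

\begin{proof}[Proof of Lemma~\ref{flow}]
For $k=1,2$ consider the equations, driven by the same $W$,
\[
d\varphi_{k,s}=\langle v_k(s,\varphi_{k,s}),dW_s\rangle-\tfrac12|v_k(s,\varphi_{k,s})|^2\,ds,\qquad\varphi_{k,0}(z)=z .
\]
By Lemma~\ref{vario} the coefficients have bounded derivatives in $z$ of every positive order. Under this condition the solutions form flows of increasing $C^1$ diffeomorphisms, whose derivatives solve the linearised equations (Kunita~\cite{Kunita}, Section~4.6, in particular Th.~4.6.5). We take $\varphi_k=\varphi_{k,\ga}$. Since $e^{\varphi_{k,s}(z)}$ is a positive local martingale, $\E e^{\varphi_k(z)}\le e^z$.

The pair $\varphi_s=(\varphi_{1,s}(z_1),\varphi_{2,s}(z_2))$ has the generator
\[
\mathcal A_s=\sum_{k=1}^2\tfrac12|v_k|^2(\p_k^2-\p_k)+\langle v_1,v_2\rangle\,\p_1\p_2 .
\]
By \eqref{euler} we have $\mathcal A_sF_s=-\frac12|v_1-v_2|^2\p_1\p_2F_s$. So \eqref{pde} states that $(\p_s+\mathcal A_s)F_s=0$. The functions $e^{z_k}-F_s$ satisfy the same equation.

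For $y=(I,z)$ put
\[
\ell_s(y)=\frac{p_s^I(\varphi_s)\prod_{k\in I}\varphi'_{k,s}(z_k)}{p_0^I(z)} .
\]
Differentiate the equation for $F_s$, or for $e^{z_k}-F_s$, with respect to the variables $z_k$, $k\in I$. The resulting identity says that the drift in It\^o's formula for $\ell_s(y)$ vanishes. Hence
\[
d\ell_s=\ell_s\langle\psi_s,dW_s\rangle,\qquad\ell_0=1,\qquad\psi_s(y)=\Sigma^I(s,\varphi_s),
\]
where
\[
\Sigma^I(s,z)=\sum_{k=1}^2\p_k\log p_s^I(z)\,v_k(s,z_k)+\sum_{k\in I}\p_zv_k(s,z_k).
\]
We set $\ell=\ell_\ga$ and $\psi=\psi_0$.

By the formulas in Section~\ref{s41}, $\p_k\log p_s^I$ is bounded in the Clayton case, and it is $O(1+|z_1-z_2|)$ in the H\"usler--Reiss case. In both cases its first derivatives in $(s,z)$ grow at most polynomially. By Lemma~\ref{vario} the same is true for the first derivatives of $\Sigma^I$. Moreover $|\Sigma^I|^2\le c\,\Upsilon$, where $\Upsilon(z)=1+|z_1|+|z_2|$ in the Clayton case and $\Upsilon(z)=1+(z_1-z_2)^2$ in the H\"usler--Reiss case.

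We claim that for some $a,s_0>0$
\begin{equation}\label{expmom}
\sup_{s\le s_0}\int\E\,e^{a|\psi_s(y)|^2}\,Q(dy)<\infty .
\end{equation}
In the H\"usler--Reiss case $\varphi_{1,s}-\varphi_{2,s}=z_1-z_2+W_s-s/2$, and $z_1-z_2$ has Gaussian tails under $Q$. This gives \eqref{expmom}.

In the Clayton case put $[z]=\sqrt{1+z^2}$, so that $|v_k(s,z)|^2\le c[z]$. For $0<\la\le1$ the generator of $\varphi_{k,s}$ maps $e^{\la[z]}$ to a function bounded by $c_1\la[z]e^{\la[z]}$. Therefore $\exp(\frac12e^{-c_1s}[\varphi_{k,s}])$ is a supermartingale, and its expectation is at most $e^{[z_k]/2}$. This bound is $Q$-integrable, since $z_k$ either equals $0$ or has density $e^{z_k}$ on $(-\infty,0]$. The Cauchy--Schwarz inequality now gives \eqref{expmom}.

By \eqref{expmom} and Jensen's inequality, $\exp(\int_0^\ga|\psi_s|^2ds)=O_*(1)$. Novikov's condition thus holds for $Q$-almost every $y$ when $\ga$ is small, and so $\E\ell_\ga(y)=1$. The standard bound
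\[
\E\,\ell_s^q\le\Big(\E\exp\Big((2q^2-q)\int_0^s|\psi_u|^2du\Big)\Big)^{1/2}
\]
shows that $\ell_s=O_*(1)$ uniformly in $s\le\ga$. The Burkholder--Davis--Gundy inequality then gives $\ell_s-1=O_*(\ga^{1/2})$.

The $L^q(G)$ norm of $\varphi_{k,s}(z)-z$ is at most $c_q\sqrt s\,(1+|z|)$. The derivatives of $\Sigma^I$ grow polynomially, and $Q$ has moments of all orders. Hence $|\psi_s-\psi_0|=O_*(\ga^{1/2})$, again uniformly in $s\le\ga$. Finally,
\[
\ell_\ga-1-\langle\psi_0,W_\ga\rangle=\int_0^\ga\langle\ell_s\psi_s-\psi_0,\,dW_s\rangle .
\]
The integrand is $O_*(\ga^{1/2})$, so another application of the Burkholder--Davis--Gundy inequality shows that the integral is $O_*(\ga)$.
\end{proof}

\end{document}
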